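# A Crossing Proof for Peer-to-Peer Subgradient Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**—Johansson, Rabi and Johansson minimize a sum of $N$ convex functions of a scalar variable by passing an estimate along an irreducible Markov chain with uniform stationary distribution. For stepsize $\alpha$ and subgradients bounded by $C$, they prove that the best value seen at each node is almost surely within $\alpha C^2K/2$ of the optimum, where $K$ is the largest second moment of a return time. We give a simpler proof. The estimate keeps crossing nearly optimal points, and infinitely often it then travels straight to the prescribed node. The argument needs no supermartingale and no computation of moments, and it replaces $K$ by $N^2\le K$. For a vector variable, a separate short argument gives the bound with the original constant $K$.

## I. INTRODUCTION

A network can minimize the sum of its nodes' costs by circulating a single estimate: the node holding it takes a subgradient step on its own cost and hands the result to a random neighbor. The basic guarantee for this method is Theorem 5 of Johansson, Rabi and Johansson [1]. Their proof averages over all excursions that the estimate can make between two visits to a node. The theorem, however, concerns only the best estimate that the node sees. We show that it is enough to follow a few favorable trajectories.

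### A. Problem Formulation

The problem is

$$\underset{\theta\in\Theta}{\text{minimize}}\quad q(\theta)=\sum_{j=1}^N q_j(\theta), \tag{1}$$

where $q_j$ is the convex cost of node $j$. In [1], $q_j$ is obtained by minimizing over variables local to the node, but its origin plays no role here. As in [1], $\theta$ is a scalar; vectors are treated in Section III. We write $q^*=\inf_\Theta q$. The set $\Theta$ may be unbounded, and the infimum may be unattained or equal to $-\infty$.

### B. Related Work

Nedić and Bertsekas [2] analyze the method when the nodes are taken cyclically or independently at random. Their error bound for the cyclic order is $\alpha C^2N^2/2$. Markov orders are treated in [1] and in its journal version [3], which are the closest work to ours. The proof in [1] has four parts. It computes the expected visit counts of an excursion, quotes a formula for the second moment of its length, bounds the expected change of a squared distance over it, and applies the supermartingale convergence theorem to a modified sequence. Our proof in Section II uses none of these steps.

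Later analyses compare iterates that are a mixing time apart [4], [5]. Others use the Poisson equation, a classical tool of stochastic approximation [6] that has recently been applied to mirror descent on compact sets [7], [8]. Their bounds are expressed through mixing rates or Poisson solutions. We borrow the Poisson equation for the vector case only.

The ingredients of Section II also have precedents. It is folklore that a scalar subgradient iteration moves toward a minimizer until it reaches or crosses it, and Koren and Segal [9] draw attention to the special behavior of dimension one. Beretta et al. [10] use monotone comparisons outside a sublevel interval to study the last iterate under independent noise, and Lemma 2 is an elementary comparison of that kind. The repeated trials in the proof of Theorem 5 are a standard Markov chain device. What we add is the combination of a crossing with a short path to the observing node, together with the deterministic bound in Lemma 4.

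### C. Outline

Section II recalls the algorithm and contains the complete proof of the theorem of [1]. Section III treats vector variables. Section IV compares the bounds on an exactly solvable example, and Section V concludes.

## II. PEER-TO-PEER OPTIMIZATION ALGORITHM

Fix $\theta_0\in\Theta$, an initial node $w_0$, and a stepsize $\alpha>0$. The algorithm of [1] is

$$\theta_{k+1}=\mathcal P_\Theta\{\theta_k-\alpha g_{w_k}(\theta_k)\}, \tag{2}$$

where $\mathcal P_\Theta$ is the projection on $\Theta$ and $\{w_k\}$ is a Markov chain on $\{1,\dots,N\}$ with transition matrix $P$.

*Assumption 1:* a) The set $\Theta$ is nonempty, closed and convex. b) Each $q_j$ is convex and has, at each $\theta\in\Theta$, a subgradient $g_j(\theta)$ with $|g_j(\theta)|\le C$. c) The chain is irreducible and its stationary distribution is uniform.

Closedness is implicit in [1], where it is needed for the projection to exist. We do not require aperiodicity.

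Let $\{\theta^i_k\}$ be the subsequence of estimates $\theta_k$ for which $w_k=i$. Let $R_i$ be the first return time to $i$ of the chain started at $i$. The constant of [1] is

$$K=\max_i K_i,\qquad K_i=\mathbb E[R_i^2].$$

### A. Preliminaries

We quote two textbook facts [11, Theorems 1.10.2 and 1.7.7]. Under Assumption 1c, with probability 1 every node is visited with limiting frequency $1/N$; and $\mathbb E[R_i]=N$. The second fact serves only to compare constants, through $K\ge(\mathbb E[R_i])^2=N^2$.

If $C=0$, then $q$ is constant and there is nothing to prove. Otherwise we measure $\theta$ in units of $\alpha C$ and costs in units of $\alpha C^2$. Thus **in the lemmas and in all proofs we take $\alpha=C=1$**. Every step of (2) then has length at most 1.

By convexity, each $g_j$ is nondecreasing and each $q_j$ is 1-Lipschitz. The sum $g=\sum_j g_j$ is a subgradient of $q$, so $q(z)-q(y)=\int_y^z g$. The reflection $\theta\mapsto-\theta$ preserves all assumptions and lets us exchange left and right.

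The first lemma freezes all subgradients at one point.

*Lemma 2:* Under Assumption 1, if $u\in\Theta$ and $\theta_m,\dots,\theta_n$ all exceed $u$, then

$$\theta_n\le\theta_m-\sum_{t=m}^{n-1}g_{w_t}(u). \tag{3}$$

*Proof:* For $m\le t<n$, the point $\theta_{t+1}>u$ is not the left endpoint of $\Theta$, so the projection in (2) did not move its argument to the right. Hence $\theta_{t+1}\le\theta_t-g_{w_t}(\theta_t)\le\theta_t-g_{w_t}(u)$. Now sum over $t$. ■

We use (3) twice, first over a long time and then over a short one. Given a real number $c>q^*$, call $k$ a *crossing time* if the closed segment between $\theta_k$ and $\theta_{k+1}$ contains a point $y$ with $q(y)\le c$.

*Lemma 3:* Under Assumption 1, for each $c>q^*$ there are infinitely many crossing times with probability 1.

*Proof:* Consider a trajectory on which every node has frequency $1/N$, and suppose it has finitely many crossing times. The estimates then eventually stay strictly on one side, say the right, of the nonempty closed interval $L=\{\theta\in\Theta: q(\theta)\le c\}$.

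Let $u=\max L$. By continuity, $q(u)=c$. Since $c>q^*$, the function $q$ takes a smaller value to the left of $u$, and so $g(u)>0$. The averages of $g_{w_t}(u)$ converge to $g(u)/N>0$. Thus (3) gives $\theta_n\to-\infty$, which contradicts $\theta_n>u$. ■

The last lemma limits the loss on a path that starts at a crossing and repeats no node. Such a path can carry the estimate far to the right only if some subgradients are negative, and these reduce the slope of $q$.

*Lemma 4:* Let Assumption 1 hold and let $N\ge2$. If $y$ lies in the closed segment between $\theta_k$ and $\theta_{k+1}$, and the nodes $w_k,\dots,w_n$ are distinct, where $n\ge k$, then

$$q(\theta_n)\le q(y)+\frac{N^2}{2}.$$

*Proof:* By symmetry, assume that $\ell=\theta_n-y\ge0$. Both $\theta_k$ and $\theta_{k+1}$ are within 1 of $y$, so $\ell\le\max\{1,n-k\}\le N-1$.

Take any $s$ with $1<s\le\ell$, and put $u=\theta_n-s\ge y$. One of $\theta_k,\theta_{k+1}$ is at most $u$, so there is a last index $m\in[k,n]$ with $\theta_m\le u$. Then $m<n$ and $\theta_{m+1}\le u+1<\theta_n$, which forces $m+1<n$. Applying (3) from time $m+1$ gives

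$$s\le1-\sum_{t=m+1}^{n-1}g_{w_t}(u).$$

This sum is nonempty and its nodes are distinct. It therefore omits at most $N-1$ terms of $g(u)$, each at most 1, and so it is at least $g(u)-(N-1)$. Hence $g(\theta_n-s)\le N-s$.

For $s\le1$ we use $g\le N$ instead, and obtain

$$q(\theta_n)-q(y)=\int_0^\ell g(\theta_n-s)\,ds\le N+\int_1^{N-1}(N-s)\,ds=\frac{N^2}{2}.\qquad ■$$

### B. Convergence

It remains to observe that a crossing is infinitely often followed by a direct trip to node $i$.

*Theorem 5:* Let $\theta$ be scalar, let Assumption 1 hold, and let $\{\theta_k\}$ be given by (2). With probability 1, for every node $i$,

$$\liminf_{k\to\infty}q(\theta^i_k)\le q^*+\frac{\alpha C^2N^2}{2},$$

where the right-hand side is $-\infty$ if $q^*=-\infty$.

*Proof:* Fix $i$ and $c>q^*$. We show that, with probability 1, node $i$ infinitely often sees a value at most $c+N^2/2$. The theorem follows by letting $c$ decrease to $q^*$ along a sequence.

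If $N=1$, the only node sees every estimate. At each crossing time, one of $\theta_k,\theta_{k+1}$ is within $1/2$ of a point of value at most $c$, so Lemma 3 gives the claim.

Let $N\ge2$. For each node $j$, fix a shortest path from $j$ to $i$ along transitions of positive probability; for $j=i$ it has no steps. These paths repeat no node. Let $p>0$ be the smallest of their probabilities.

Let $k_1$ be the first crossing time, and let $k_{r+1}$ be the first one at or after $k_r+N$. These times are almost surely finite by Lemma 3. They are stopping times, because $\theta_k$ and $\theta_{k+1}$ are determined by $w_0,\dots,w_k$. Say that trial $r$ *succeeds* if, from time $k_r$, the chain follows the fixed path from $w_{k_r}$ to $i$.

All earlier trials are decided by time $k_r$. By the strong Markov property, trial $r$ succeeds with conditional probability at least $p$, whatever their outcomes. Any $M$ given consecutive trials therefore all fail with probability at most $(1-p)^M$, so almost surely infinitely many trials succeed. By Lemma 4, each success delivers to node $i$ an estimate of value at most $c+N^2/2$. ■

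The theorem of [1] follows, because an infimum is at most the lower limit and $N^2\le K$.

*Corollary 6* ([1, Theorem 5]): Under the hypotheses of Theorem 5, with probability 1 and for every node $i$,

$$\begin{cases}\inf_{k\ge0}q(\theta^i_k)=q^*, & \text{if } q^*=-\infty,\\[2pt] \inf_{k\ge0}q(\theta^i_k)\le q^*+\dfrac{\alpha C^2K}{2}, & \text{if } q^*>-\infty.\end{cases}$$

## III. EXTENSIONS

The theorem of [1] is stated for scalars, but its proof carries over to vectors, whereas the crossing argument uses the order of the real line. So that no generality is lost, we give an independent short proof for vectors. It uses a Lyapunov function corrected by a solution of the Poisson equation, in the tradition of [6]. We choose the correction so that the whole objective appears in the one-step drift at node $i$.

*Theorem 7:* Let Assumption 1 hold with $\Theta\subseteq\mathbb R^d$ and $|\cdot|$ the Euclidean norm, and let $\{\theta_k\}$ be given by (2). With probability 1, for every node $i$,

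$$\inf_{k\ge0}q(\theta^i_k)\le q^*+\frac{\alpha C^2K_i}{2},$$

where the right-hand side is $-\infty$ if $q^*=-\infty$.

*Proof:* Fix $i$ and $y\in\Theta$. Write $\mathbb E_j$ for expectation when the chain starts at $j$, and let $T=\min\{t\ge0:w_t=i\}$. The chain is finite and irreducible, so $T$ has geometrically decaying tails. Put $r_j(\theta)=q_j(\theta)-q_j(y)$ and

$$h_j(\theta)=\mathbb E_j\sum_{t<T}r_{w_t}(\theta),\qquad V_j(\theta)=|\theta-y|^2-2h_j(\theta)+\mathbb E_j[T^2].$$

The function $h_j$ vanishes at $y$ and has Lipschitz constant $\mathbb E_j[T]$. Hence $V_j(\theta)\ge\mathbb E_j[(|\theta-y|-T)^2]\ge0$. We also have

$$r_j+\sum_lP_{jl}h_l-h_j=\mathbf 1_{\{j=i\}}\,(q-q(y)), \tag{4}$$

$$\sum_lP_{jl}\,\mathbb E_l[(1+T)^2]-\mathbb E_j[T^2]=\mathbf 1_{\{j=i\}}\,K_i. \tag{5}$$

Indeed, conditioning on the first transition gives (5), and gives (4) for $j\ne i$. Since the columns of $P$ sum to 1, the left-hand sides of (4) add up to $\sum_jr_j=q-q(y)$. This gives (4) for $j=i$.

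Suppose node $j$ updates $\theta$ to $\theta'$. The projection is nonexpansive, so $|\theta'-\theta|\le1$ and, by the subgradient inequality, $|\theta'-y|^2\le|\theta-y|^2-2r_j(\theta)+1$. For every $l$, the Lipschitz bound on $h_l$ now yields

$$V_l(\theta')\le|\theta-y|^2-2\big(r_j(\theta)+h_l(\theta)\big)+\mathbb E_l[(1+T)^2].$$

Average with weights $P_{jl}$ and use (4) and (5). For $W_k=V_{w_k}(\theta_k)$, the result is

$$\mathbb E[W_{k+1}\mid w_0,\dots,w_k]\le W_k-2\cdot\mathbf 1_{\{w_k=i\}}\big(q(\theta_k)-q(y)-K_i/2\big). \tag{6}$$

Given $\varepsilon>0$, let $\tau$ be the first $k$ with $w_k=i$ and $q(\theta_k)\le q(y)+K_i/2+\varepsilon$. Since $W_{k+1}\ge0$, inequality (6) implies

$$2\varepsilon\,\mathbb P(\tau>k,\ w_k=i)\le\mathbb E[W_k\mathbf 1_{\{\tau>k\}}]-\mathbb E[W_{k+1}\mathbf 1_{\{\tau>k+1\}}].$$

Summing over $k$ shows that the expected number of visits to $i$ before $\tau$ is at most $W_0/(2\varepsilon)$. Node $i$ is almost surely visited infinitely often, so $\tau$ is almost surely finite. Finally, let $\varepsilon\to0$ and $q(y)\to q^*$ along sequences. ■

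## IV. NUMERICAL EXAMPLE

Place $N\ge3$ nodes on a path and use the Metropolis–Hastings chain proposed in [1]. It moves to each neighbor with probability $1/2$, and stays at an end node with probability $1/2$. Take $\Theta=\mathbb R$, $\alpha=C=1$, $q_j(\theta)=|\theta-j|$ with $g_j(j)=0$, and $\theta_0=w_0=1$.

By induction, $\theta_{k+1}=w_k$. Node $N$ therefore sees exactly the estimates $N-1$ and $N$, and its best error is

$$q(N-1)-q^*=\frac{(N-1)(N-2)}{2}+1-\left\lfloor\frac{N^2}{4}\right\rfloor\sim\frac{N^2}{4}.$$

Thus the bound of Theorem 5 is asymptotically within a factor of 2 of the best possible bound in terms of $\alpha$, $C$ and $N$.

For $i=N$, the first-step equations give $\mathbb E_j[T]=N(N-1)-j(j-1)$. Summing (5) over $j$ then gives

$$K\ge K_N=N+2\sum_j\mathbb E_j[T]=N+\tfrac23N(N-1)(2N-1),$$

so the bound of [1] grows at least cubically. Table I lists the exact values for two network sizes.

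TABLE I. BEST ERROR AT THE END NODE OF A PATH, AND THE TWO BOUNDS.

| $N$ | True error | Theorem 5: $N^2/2$ | $K_N/2$ (at most the bound of [1]) |
|---|---|---|---|
| 10 | 12 | 50 | 575 |
| 40 | 342 | 800 | 41100 |

## V. CONCLUSIONS

The theorem of [1] follows from the comparison inequality (3), used twice. Over long times it forces the estimate to cross nearly optimal points, and over a path without repeated nodes it limits the loss after a crossing. For a scalar variable, every irreducible chain with uniform stationary distribution therefore satisfies the classical error bound of the cyclic method. The argument gives no useful estimate of the waiting time, since direct trips may be rare. For vector variables we have proved the bound with the return-time constant, and we do not claim the bound with $N^2$.
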